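# Open Category Detection with PAC Guarantees When the Alien Fraction Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2018) showed how to guarantee the rate at which an anomaly detector catches "aliens", test points from categories absent from training. Their method needs a clean sample, an unlabeled contaminated sample, and an upper bound on the fraction $\alpha$ of aliens in the latter. They left open how to obtain a tight bound from data, which is impossible without assumptions. We determine, for every assumption on the nominal and alien distributions, whether such a bound exists and approximately how much data it takes. Overestimating $\alpha$ amounts to relabeling some nominal points as aliens. If it takes $\kappa$ labeled examples to show that such a relabeling violates the assumption, then certifying $\alpha$ to relative accuracy $\epsilon$, with no labeled aliens, takes between $\kappa/3$ and $\tilde O(\kappa/(\epsilon\alpha^2))$ samples. The upper bound is optimal in general, including its logarithm. When the assumption is that some classifier in a given class separates aliens from nominals, we obtain a dichotomy governed by the ability of the class to fit random labels. Either the guarantee of Liu et al. can be had without knowing $\alpha$, or every safe detector must flag almost all queries. This result needs no bound on VC dimension and extends to adversarially chosen aliens.

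## 1. Introduction

A deployed classifier will meet objects of kinds it was never trained on. Liu et al. (2018) give the example of a system that identifies insects in freshwater samples. Its user wants an alarm on, say, 95% of the specimens from new species, and on as few others as possible. Liu et al. meet the detection target with $O(\epsilon^{-2}\alpha^{-2}\log(1/\delta))$ samples by subtracting the nominal score distribution from that of an unlabeled mixture.

The subtraction requires the alien fraction $\alpha$. An underestimate voids the guarantee, and an overestimate is expensive: in their experiments, an excess of at most $0.01$ raised the false positive rate by as much as $0.336$. The user must therefore know quite accurately how common the unknown species are. Liu et al. identified a guaranteed, tight upper bound on $\alpha$ as an important open problem. They also asked what kind of guarantee is possible against adversarial aliens.

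Some assumption is unavoidable, since aliens that resemble nominals exactly can be neither detected nor counted. *Which assumptions make it possible to certify $\alpha$, and at what cost?*

We answer this for arbitrary assumptions. Anyone who claims that the alien fraction is $t>\alpha$ is committed to a particular alien distribution, namely the true one diluted with nominal points. We call it the *decoy*. If labeled examples from the decoy were available, we could test whether they violate the assumption. Our main result is that these labels are unnecessary.

- **Every labeled test can be run without labeled aliens** (Theorem 1). The sample size grows nearly linearly in that of the test, whatever the test computes.
- **This characterizes the problem** (Theorem 2 and Corollary 1). The alien fraction can be certified if and only if decoys can be refuted, and the overhead of our conversion cannot be improved in general. Refuting decoys is necessary for every safe detection method with a nontrivial false positive rate.
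- **For classes of separators there is a dichotomy** (Theorem 3). If the class cannot fit random labels on about $c$ nominal points, then $\tilde O(c/(\epsilon\alpha)^2)$ samples suffice. If it can always fit them alongside the true aliens, no amount of data helps.
- **For such classes the aliens may be adversarial** (Theorem 4).

The key idea is to apply the subtraction of Liu et al. to the output of the test, one sample point at a time, and to cap the effect of each point. The resulting statistic stays positive. The cap can only lower its expectation, which preserves validity. A decoy gives every point some chance of being an alien, and this turns out to preserve power.

## 2. Related Work

Estimating $\alpha$ is known as mixture proportion estimation. Blanchard et al. (2010) introduced an irreducibility condition that identifies $\alpha$. They gave a distribution-free lower confidence bound and showed that no nontrivial distribution-free upper bound exists. Later work obtains convergence rates from anchor sets or related separability conditions (Scott, 2015; Ramaswamy et al., 2016; Garg et al., 2021), or from a known bound on the posterior (Zhu et al., 2023). Liu et al. (2022) compare estimators of $\alpha$ experimentally. Closest in spirit are Hirose et al. (2026), who demix at a candidate proportion and check conditional independence, with asymptotic guarantees. These results treat particular sufficient conditions. We give a finite sample condition that is necessary and sufficient for every model.

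Detection rates can be certified by labeling an audit sample (Anthony and Salehzadeh Nobari, 2026), whereas we label no mixture points. Goldwasser et al. (2020) handle adversarial test examples for classes of finite VC dimension. Our bounds depend on a quantity that can be small when the VC dimension is infinite.

The ability to fit random labels is a classical measure of capacity (Cover, 1965). Vadhan (2017) and Kothari and Livni (2018) relate refutation of random labels to learning. Kong and Valiant (2018) show, in a different setting, that estimating a noise level can be cheaper than learning.

Our proof draws on three earlier ideas. Signed weights give unbiased estimates under label noise (Natarajan et al., 2013). Channels can be compared one coordinate at a time (Körner and Marton, 1977). Controlling both a positive statistic and its reciprocal is the device behind the Hellinger tests of Le Cam and Birgé (see Le Cam, 1986). To our knowledge, the capped recursion that combines them is new.

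## 3. Problem Setup

A *model* $\mathcal M$ is any set of pairs $(D_0,D_a)$ of nominal and alien distributions on a space $\mathcal X$. It expresses what the user is prepared to assume. An *instance* is a pair in $\mathcal M$ together with an unknown $\alpha\in(0,1]$. We receive a clean set $S_0$ of $2n$ i.i.d. draws from $D_0$ and an independent unlabeled set $S_m$ of $n$ i.i.d. draws from
$$D_m=(1-\alpha)D_0+\alpha D_a .$$
Procedures may be randomized, and all procedures and tests are assumed measurable. The parameters $\epsilon,\delta,q$ lie in $(0,1)$.

A bound $\hat\alpha\in[0,1]$ is *$\delta$-honest* if $P(\hat\alpha\ge\alpha)\ge1-\delta$ on every instance. Its value is *$\epsilon$-tight* if $\hat\alpha<\alpha/(1-\epsilon)$.

A detection procedure returns an alarm set $A$, with alien detection rate $D_a(A)$ and false positive rate $D_0(A)$. The procedure is *$(q,\delta)$-safe* if $P(D_a(A)\ge1-q)\ge1-\delta$ on every instance. Honesty and safety must hold throughout the model. Tightness and the false positive rate may depend on the instance.

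For $t\in[\alpha,1]$, the *decoy* is the probability distribution
$$Q_t=\frac{D_m-(1-t)D_0}{t}=\frac\alpha t\,D_a+\Big(1-\frac\alpha t\Big)D_0 .$$

A *test of level $\gamma$* receives one sequence labeled nominal and one labeled alien, of any lengths. It must reject with probability at most $\gamma$ whenever these are independent i.i.d. samples from a pair in $\mathcal M$. A test designed for fixed lengths is extended by accepting when there are too few points and ignoring any surplus.

## 4. Algorithms for an Unknown Alien Fraction

Put
$$J=n\lceil2/\delta\rceil,\qquad T=\Big\{\frac1J,\frac2J,\dots,1\Big\},\qquad \gamma=\Big(\frac{\delta}{12nJ}\Big)^2,\qquad L=\ln\frac1\gamma .$$
Then $7<L\le4\ln(6n/\delta)$. Algorithm 1 takes a test $\phi_t$ of level $\gamma$ for each $t\in T$. In our examples all the $\phi_t$ are the same. Any random bits used by a test are drawn once and reused.

**Algorithm 1**

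1. Split $S_0$ at random into halves $R$ and $S_0'$. List the points of $S_0'$ and $S_m$ together in uniformly random order as $z_1,\dots,z_{2n}$.
2. For each $t\in T$, compute $g_t$ as follows.
   - Let $p=\epsilon t/16$. Let $\sigma_i=1$ if $z_i$ came from $S_m$, and $\sigma_i=-(1-t)$ otherwise.
   - For each $B\subseteq\{1,\dots,2n\}$, run $\phi_t$ with $R$ labeled nominal and $(z_i)_{i\in B}$ labeled alien. Set $G_0(B)=\gamma^{-1/2}$ if it rejects and $G_0(B)=\gamma^{1/2}$ if it accepts.
   - For $i=1,\dots,2n$ and $B\subseteq\{i+1,\dots,2n\}$, set
   $$G_i(B)=G_{i-1}(B)+p\,\sigma_i\Big(\min\{G_{i-1}(B\cup\{i\}),\,3G_{i-1}(B)\}-G_{i-1}(B)\Big).\tag{1}$$
   - Let $g_t=G_{2n}(\emptyset)$.
3. Output $\hat\alpha=\max\{t\in T:g_t<1\}$, or $1/J$ if there is no such $t$.

The weights $\sigma_i$ perform the subtraction $D_m-(1-t)D_0$. Without the cap in (1), $g_t$ would be the natural signed estimate of the test's average score on the decoy. That estimate can be negative, so its mean says little about its tails. With the cap, Markov's inequality applies to both $g_t$ and $1/g_t$.

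To turn $\hat\alpha$ into a detector, let $\mathcal A$ be a family of alarm sets chosen independently of $S_0$ and $S_m$. Choose $\zeta$ so that, with probability at least $1-\delta$, the empirical distributions $\hat D_0$ and $\hat D_m$ are within $\zeta$ of $D_0$ and $D_m$ on all of $\mathcal A$. For the thresholds of a fixed anomaly score, the inequality $P(\sup_x|\hat F_n(x)-F(x)|>\zeta)\le2e^{-2n\zeta^2}$ of Massart (1990) allows $\zeta=\sqrt{\ln(4/\delta)/(2n)}$. For finite $\mathcal A$, Hoeffding's inequality allows $\zeta=\sqrt{\ln(4|\mathcal A|/\delta)/(2n)}$.

**Algorithm 2**

1. Obtain $\hat\alpha$ from Algorithm 1, and let $\Delta(A)=\hat D_m(A)-\hat D_0(A)-2\zeta$.
2. Call $A\in\mathcal A$ *certified* if $\Delta(A)\ge0$ and $\hat D_0(A)-\zeta+\Delta(A)/\hat\alpha\ge1-q$.
3. Output a certified set that minimizes $\hat D_0(A)$, or $\mathcal X$ if there is none.

## 5. Finite Sample Guarantees

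All proofs are in the Appendix. We begin with arbitrary models and arbitrary tests.

**Theorem 1.** *Algorithm 1 is $\delta$-honest for every $n$. It is $\epsilon$-tight with probability at least $1-\delta$ on any instance that satisfies the following two conditions.*

1. *$n\ge128L/(\epsilon\alpha^2)$.*
2. *For every $t\in T$ with $t\ge\alpha/(1-\epsilon)$ and every $k\ge n\epsilon t^2/32$, the test $\phi_t$ rejects with probability at least $1-\gamma$ when given $n$ nominals from $D_0$ and $k$ aliens from $Q_t$.*

Thus $n$ unlabeled points do the work of order $\epsilon\alpha^2n$ labeled points from the decoy. The algorithm need not know on which instances its tests have power.

To state the converse, fix $\epsilon$ and a set $\mathcal I$ of target instances, all with $\alpha\ge\alpha_0>0$. Define two sample sizes, each possibly infinite.

- $n^*$ is the least $n\ge1$ for which some $\frac15$-honest bound is $\epsilon$-tight with probability at least $\frac45$ on every instance in $\mathcal I$.
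- $\kappa$ is the least $k\ge1$ such that, for each $t\in(0,1]$, some test of level $\frac15$ has the following property. For every instance in $\mathcal I$ with $\alpha\le(1-\epsilon)t$, the test rejects with probability at least $\frac45$ when given $k$ nominals from $D_0$ and $k$ aliens from $Q_t$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every model and every $\mathcal I$,*
$$\frac\kappa3\;\le\;n^*\;\le\;C\,\frac{\kappa}{\epsilon\alpha_0^2}\,\ln\frac{2\kappa}{\epsilon\alpha_0}.$$
*For all $\epsilon,\alpha_0\in(0,\frac14]$ there are finite models and single target instances, with arbitrarily large finite $\kappa$, that attain the upper bound up to an absolute constant.*

When $\mathcal I$ is a single instance, this describes the best that any honest method can do there. When $\mathcal I$ contains all instances with $\alpha\ge\alpha_0$, it describes the minimax sample complexity of mixture proportion estimation over $\mathcal M$.

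The same quantity governs safe detection.

**Corollary 1.**

*(a) Algorithm 2 is $(q,2\delta)$-safe.*

*(b) Suppose that $\hat\alpha$ is $\epsilon$-tight with probability at least $1-\delta$ and that $\zeta\le\epsilon\alpha/6$. If some $A^*\in\mathcal A$ has $D_a(A^*)\ge1-q+2\epsilon$ and $D_0(A^*)\le1-q$, then with probability at least $1-2\delta$ the output has false positive rate at most $D_0(A^*)+\epsilon$.*

*(c) Conversely, let $q<\frac18$. Suppose that some $(q,\frac1{10})$-safe procedure has false positive rate at most $\frac12$, with probability at least $\frac9{10}$, on every instance in $\mathcal I$. Then $\kappa\le3n+\lceil8/q\rceil$ for $\epsilon=8q$.*

Part (c) shows that no alternative approach to detection can avoid refuting decoys. Part (a) does not need the admissibility assumption that Liu et al. use when $\alpha$ is overestimated.

The detector can also be learned. Suppose a supervised learner produces a good $A^*$ from $k$ nominals and $k$ aliens. Following Hopkins et al. (2022), run it on $k$ held-out clean points and each $k$-subset of $n$ held-out mixture points, and let $\mathcal A$ be the list of outputs. If those points include at least $k$ aliens, the first $k$ of them are an i.i.d. alien sample. Since $\ln|\mathcal A|\le k\ln n$, the condition on $\zeta$ holds with $n=\tilde O(k/(\epsilon\alpha)^2)$. Safe open category detection with unknown $\alpha$ therefore reduces to supervised learning and refutation of decoys.

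**Separation models.** Let $\mathcal H$ be any family of pairs $(U,V)$ of disjoint measurable sets, such as the decision regions of a class of classifiers. The *separation model* consists of all $(D_0,D_a)$ with $D_0(U)=D_a(V)=1$ for some $(U,V)\in\mathcal H$. A labeled sample is *consistent* if some $(U,V)\in\mathcal H$ has its nominals in $U$ and its aliens in $V$. The *consistency test* rejects inconsistent samples and has level zero.

Draw $2k$ points from $D_0$, and label the first $k$ nominal and the others alien. Add $k$ points from $D_a$, labeled alien. The *capacity* $c$ of the instance is the least $k$ for which this sample is inconsistent with probability at least $\frac12$. Define $c_0$ in the same way without the points from $D_a$. Then $c\le c_0$, and $c_0$ depends only on $\mathcal H$ and the clean distribution.

**Theorem 3.** *Consider an instance of a separation model.*

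*(a) With the consistency test, Algorithm 1 is $\epsilon$-tight with probability at least $1-\delta$ whenever*
$$n\ge\frac{512\,L\,c}{\epsilon^2\alpha^2}.$$

*(b) For $1\le k<c$, every $\delta$-honest bound satisfies $P(\hat\alpha<1)\le\frac12+\delta+3n^2/k$.*

*(c) If $c=\infty$, then for every $n$, every $\delta$-honest bound satisfies $P(\hat\alpha=1)\ge1-\delta$, and every $(q,\delta)$-safe procedure satisfies $P(D_m(A)\ge1-q)\ge1-\delta$.*

There is no intermediate case. Either $\alpha$ can be certified to any accuracy, or a safe procedure must flag as many queries as a coin of bias $1-q$ would. In the first case, the sample size is that of Liu et al. multiplied by $c$, up to a logarithm. One algorithm achieves this on all instances without knowing $c$ or $\alpha$.

**Adversarial aliens.** We can also dispense with the alien distribution. Fix $(U,V)\in\mathcal H$ and $1\le m\le n$, and put $\alpha=m/n$. An adversary chooses a pool of $3n-m$ nominal points in $U$ and a list of $m$ aliens in $V$. A uniformly random set of $2n$ pool points becomes $S_0$. The remaining pool points and the aliens form $S_m$, and both sets are shuffled. A bound is *adversarially $\delta$-honest* if $P(\hat\alpha\ge\alpha)\ge1-\delta$ for all such choices.

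**Theorem 4.**

*(a) With the consistency test, Algorithm 1 is adversarially $\delta$-honest.*

*(b) Suppose the pool is i.i.d. from $D_0$ and the adversary chooses the $m$ aliens after seeing it. If $n\ge512Lc_0/(\epsilon\alpha)^2$, the output is $\epsilon$-tight with probability at least $1-\delta$. For either choice of $\zeta$ in Section 4, Corollary 1(a) and (b) hold with $D_a$ the empirical distribution of the aliens.*

*(c) On an i.i.d. instance with $2n<c$, every adversarially $\delta$-honest bound equals $1$ with probability at least $(1-\delta)/2$.*

Hence, for fixed $\epsilon$ and $\alpha\le1-\epsilon$, the sample complexity of adversarially honest certification is $\tilde\Theta(c)$ on every i.i.d. instance of every separation model, and Algorithm 1 attains it.

## 6. Examples

**Simplicity on a small region is enough.** Suppose that on some set of nominal mass $w$, unknown to the algorithm, the sets $V$ have VC dimension $d$. Take $k$ points of each label from that set. Of their $\binom{2k}{k}$ equally likely labelings, at most $(2k+1)^d$ are consistent, by Sauer's lemma. Hence $c_0=O((d+1)/w)$, however complex the class is elsewhere.

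**Counting aliens can be much cheaper than finding them.** Assume only that nominals and aliens are more than $r$ apart in a metric space. Suppose half of the nominal mass is covered by $N$ sets of diameter at most $r$. Subdividing these, at random if necessary, gives $N$ disjoint cells of mass $1/(4N)$. By the birthday bound, two samples of size $O(\sqrt N)$ hit a common cell with probability at least $\frac12$. So $c_0=O(\sqrt N)$, and a pretrained detector can be given a safe, nearly optimal threshold with $\tilde O(\sqrt N/(\epsilon\alpha)^2)$ samples.

Learning a detector in this model can take $\Omega(N)$ samples. Take $N$ pairs of well separated points, let a fair coin choose the nominal point of each pair, and make both distributions uniform. The data touch at most $3n$ pairs, so every procedure has $E[D_a(A)-D_0(A)]\le3n/N$.

**Both sides of the dichotomy occur in one model.** Assume that the nominal region is a closed convex subset of $\mathbb R^d$, with $d\ge2$. This class has infinite VC dimension. If $D_0$ has an absolutely continuous component, then with positive probability one nominal point lies in the convex hull of $d+1$ others, so $c_0<\infty$. If $D_0$ is uniform on the unit sphere and the aliens lie outside the unit ball, then $c=\infty$, however distant the aliens are.

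**Overlapping distributions.** Assume only that two groups of features are independent under $D_a$, as in Hirose et al. (2026). Any permutation test of independence then gives an honest finite sample bound on $\alpha$ through Theorem 1. The same holds for any goodness-of-fit test of a parametric or shape constraint on $D_a$.

## 7. Summary

The alien fraction can be certified from unlabeled data exactly when overestimates of it could be refuted from labeled data, and the two sample sizes differ by at most a factor $\tilde O(1/(\epsilon\alpha^2))$. This settles when the known bound required by Liu et al. can be dispensed with. For separation models, the deciding quantity is the capacity to fit random labels, and the guarantee extends to adversarial aliens.

These results concern sample size. Algorithm 1 makes exponentially many calls to its test, and finding the models that admit an efficient version is the main remaining problem. The overhead in Theorem 2 is optimal over all models, but particular models can do better. Finally, if honesty is required only for i.i.d. data, capacity locates the sample size only between orders $\sqrt c$ and $c\log c$, and $\kappa$ is the sharper measure.

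## A. Proof for Theorem 1

We use two Chernoff bounds throughout. A binomial variable with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. One with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

**Lemma 1.** *Let $G_0$ be a fixed positive function on the subsets of $\{1,\dots,N\}$, and let $0<p\le\frac18$. Let $\sigma_1,\dots,\sigma_N\in[-1,1]$ be independent with means $\theta_i\ge0$, and define $G_i$ by (1). Let $I$ contain each $i$ independently with probability $p\theta_i$. Then all the $G_i$ are positive and*
$$E[G_N(\emptyset)]\le E[G_0(I)].$$
*If $\theta_i\ge8p$ for every $i$, then also*
$$E[1/G_N(\emptyset)]\le E[1/G_0(I)].$$

*Proof.* Suppose $G_{i-1}$ is positive. For $B\subseteq\{i+1,\dots,N\}$, write
$$G=G_{i-1}(B),\qquad v=G_{i-1}(B\cup\{i\})/G,\qquad f=\min\{v,3\}-1\in(-1,2].$$
Then $G_i(B)=G(1+W)$, where $W=p\sigma_if$ and $|W|\le\frac14$. Positivity follows by induction.

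Take $I$ independent of the $\sigma_i$, and put $I_i=I\cap\{i+1,\dots,N\}$. Condition on $\sigma_1,\dots,\sigma_{i-1}$ and on $I_i=B$. This fixes $G$, $v$ and $f$. The variable $G_{i-1}(I_{i-1})$ equals $Gv$ with probability $p\theta_i$ and equals $G$ otherwise. Since
$$E[1+W]=1+p\theta_if\le1+p\theta_i(v-1),$$
we get $E[G_i(I_i)]\le E[G_{i-1}(I_{i-1})]$.

For the reciprocal, we claim that
$$f^2/4-f\le1/v-1 .$$
If $v\le3$, then $1/v-1+f=f^2/v\ge f^2/4$. If $v>3$, the left side equals $-1$. This proves the claim. Also $(1+W)^{-1}=1-W+W^2/(1+W)\le1-W+2W^2$. When $\theta_i\ge8p$, it follows that
$$E\frac1{1+W}\le1-p\theta_if+2p^2f^2\le1+p\theta_i\Big(\frac{f^2}4-f\Big)\le1+p\theta_i\Big(\frac1v-1\Big).$$
Hence $E[1/G_i(I_i)]\le E[1/G_{i-1}(I_{i-1})]$. Chaining each inequality from $I_N=\emptyset$ to $I_0=I$ completes the proof. $\square$

Now fix an instance and $t\in T$ with $t\ge\alpha$. Consider an auxiliary experiment in which each $z_i$ is independently a clean point or a mixture point, each with probability $\frac12$. The actual experiment is the auxiliary one conditioned on having exactly $n$ clean points, an event of probability at least $1/(2n+1)$. So any event is at most $3n$ times as likely in the actual experiment as in the auxiliary one.

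In the auxiliary experiment, condition on $R$, the random bits of the test, the points $z_i$, and whether each $z_i$ was generated by $D_0$ or by $D_a$. This fixes $G_0$ and leaves the $\sigma_i$ independent. An alien is always a mixture point, and a nominal point is clean with probability $1/(2-\alpha)$. Therefore
$$\theta_i=1\ \text{ for aliens},\qquad\theta_i=\frac{t-\alpha}{2-\alpha}\ \text{ for nominals}.\tag{2}$$
If $t\ge\alpha/(1-\epsilon)$, then every $\theta_i\ge\epsilon t/2=8p$. Lemma 1 and Markov's inequality bound the actual probabilities as follows:
$$P(g_t\ge1)\le3n\,E[G_0(I)],\tag{3}$$
$$P(g_t<1)\le3n\,E[1/G_0(I)]\qquad\text{if }t\ge\alpha/(1-\epsilon).\tag{4}$$

To evaluate the right sides, remove the conditioning. Independently for each $i$, the probability that $i\in I$ and $z_i$ lies in a given set $F$ is
$$p\Big(\frac\alpha2D_a(F)+\frac{2-\alpha}2\cdot\frac{t-\alpha}{2-\alpha}D_0(F)\Big)=\frac{pt}2\,Q_t(F).$$
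Thus $|I|$ is binomial with mean $npt=n\epsilon t^2/16$. Given $|I|$, the sequence $(z_i)_{i\in I}$ is i.i.d. from $Q_t$ and independent of $R$ and the test's bits.

*Honesty.* First suppose $\alpha=t\in T$. Then $Q_t=D_a$, so the test rejects with probability at most $\gamma$, and $E[G_0(I)]\le2\sqrt\gamma$. By (3), $P(g_t\ge1)\le6n\sqrt\gamma\le\delta/2$.

For general $\alpha$, let $t=\lceil J\alpha\rceil/J$. Changing the alien fraction from $\alpha$ to $t$ changes the law of the data by at most $n/J\le\delta/2$ in total variation. So with probability at least $1-\delta$ we have $g_t<1$, and then $\hat\alpha\ge t\ge\alpha$.

*Tightness.* Let $t\in T$ with $t\ge\alpha/(1-\epsilon)$. By condition 1, $|I|$ has mean at least $8L$, so $|I|\ge n\epsilon t^2/32$ except with probability $\gamma$. By condition 2, the test accepts with total probability at most $2\gamma$. Hence $E[1/G_0(I)]\le3\sqrt\gamma$. By (4) and a union bound, all such $t$ have $g_t\ge1$ except with probability $9nJ\sqrt\gamma\le\delta$. Since also $1/J<\alpha$, this gives $\hat\alpha<\alpha/(1-\epsilon)$. $\square$

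## B. Proof for Theorem 2

*Upper bound.* Take $\delta=\frac15$. For each $t$, let $\phi_t$ be the majority vote of $\ell=\lceil6L\rceil\le7L$ independent runs of the test in the definition of $\kappa$. It uses $\ell\kappa$ points of each label. By Hoeffding's inequality, both of its error probabilities are at most $e^{-0.18\ell}\le\gamma$. Theorem 1 therefore applies throughout $\mathcal I$ when $n\ge224L\kappa/(\epsilon\alpha_0^2)$. Since $L\le4\ln(30n)$, some $n$ of the stated order satisfies this.

*Lower bound.* Take a bound $\hat\alpha$ that achieves $n=n^*$, and fix $t$. Given $3n$ points of each label, use $2n$ nominals as $S_0$. Form each point of $S_m$ by taking an unused alien with probability $t$ and an unused nominal otherwise. Reject if $\hat\alpha<t$.

If the inputs come from a pair in $\mathcal M$, the simulated data come from an instance with fraction $t$. Honesty gives level $\frac15$. If the inputs come from $(D_0,Q_t)$ for a target instance with $\alpha\le(1-\epsilon)t$, the simulated data have exactly the law of that instance, because $(1-t)D_0+tQ_t=D_m$. Tightness gives rejection probability at least $\frac45$. Hence $\kappa\le3n^*$.

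*Optimality.* Write $\alpha=\alpha_0$. Choose an integer $N\ge1/(\epsilon\alpha)\ge16$ and put $b=N^{-2}$. The space is $\{*,0,1,\dots,N\}$, and $\mathbf e_x$ denotes the point mass at $x$. Let $D_0$ put mass $b$ on each of $1,\dots,N$ and the rest on $0$. For $1\le j\le N$, define
$$\lambda_j=\epsilon(1+j/N),\qquad P_j=(1-\lambda_j)\mathbf e_*+\lambda_j\,(D_0-b\,\mathbf e_j+b\,\mathbf e_0).$$
The model pairs $D_0$ with each of $\mathbf e_*,P_1,\dots,P_N$. The target instance is $(D_0,\mathbf e_*,\alpha)$.

We first bound $\kappa$. Each relevant $t$ determines one decoy $Q=(1-\lambda)\mathbf e_*+\lambda D_0$, with $\lambda\ge\epsilon$. Given $k=\lceil100N^2/\epsilon\rceil$ aliens, reject if they are strictly more likely under $Q$ than under every alien distribution $P$ in the model. Both error probabilities are at most $\sum_P\rho(P)^k$, where
$$\rho(P)=\sum_x\sqrt{P(x)Q(x)}=1-\frac12\sum_x\Big(\sqrt{P(x)}-\sqrt{Q(x)}\Big)^2 .$$
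We have $1-\rho(\mathbf e_*)\ge\epsilon/2$. Considering first the point $j$, and then the total mass outside $*$, gives
$$1-\rho(P_j)\ge\tfrac12\max\Big\{\epsilon b,\ \big(\sqrt\lambda-\sqrt{\lambda_j}\big)^2\Big\}.$$
Put $r_j=3N|\sqrt\lambda-\sqrt{\lambda_j}|/\sqrt\epsilon$. Then $\rho(P_j)^k\le\exp(-\max\{50,5r_j^2\})$. Consecutive values of $\sqrt{\lambda_j}$ differ by at least $\sqrt\epsilon/(3N)$, so each interval $[s,s+1)$ contains at most two of the $r_j$. It follows that
$$\sum_P\rho(P)^k\le3e^{-50}+2\sum_{s\ge1}e^{-5s^2}<\frac15 .$$
Thus $\kappa\le101N^2/\epsilon$, and $\ln(2\kappa/(\epsilon\alpha))\le\ln(202N^4)\le6\ln N$.

We next bound $n^*$. Let $t_j=\alpha/(1-\lambda_j)\in[\alpha/(1-\epsilon),2\alpha]$ and $u_j=t_j\lambda_j\le4\epsilon\alpha$. The instance $(D_0,P_j,t_j)$ has mixture distribution
$$M_j=D_m+u_jb\,(\mathbf e_0-\mathbf e_j),$$
where $D_m$ is the target's mixture. Since $D_m(0)\ge\frac12$ and $D_m(j)\ge b/2$,
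$$\sum_x\frac{M_i(x)M_j(x)}{D_m(x)}\le1+32\epsilon^2\alpha^2\big(b^2+b\,\mathbf 1\{i=j\}\big).$$
Suppose $n\le N^2\ln N/(64\epsilon^2\alpha^2)$. Raising to the power $n$ and averaging over $i$ and $j$ gives
$$1+\chi^2\Big(\frac1N\sum_jM_j^{\otimes n}\,\Big\|\,D_m^{\otimes n}\Big)\le N^{b/2}\big(1+N^{-1/2}\big)<1.3 .$$
The total variation distance is therefore at most $\frac12\sqrt{0.3}<0.3$. The clean sample has the same law in all these instances. A $\frac15$-honest bound falls below $\alpha/(1-\epsilon)$ with probability at most $\frac15$ under each $M_j$, and hence with probability less than $\frac12$ on the target. We conclude that
$$n^*>\frac{N^2\ln N}{64\epsilon^2\alpha^2}\ge\frac1{64\cdot101\cdot6}\cdot\frac\kappa{\epsilon\alpha^2}\ln\frac{2\kappa}{\epsilon\alpha}.$$
As $N\to\infty$ we have $n^*\to\infty$, so the upper bound forces $\kappa\to\infty$. $\square$

## C. Proof for Corollary 1

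(a) For every set $A$,
$$D_a(A)=D_0(A)+\frac{D_m(A)-D_0(A)}\alpha .$$
With probability at least $1-2\delta$, we have $\hat\alpha\ge\alpha$ and both empirical distributions are $\zeta$-accurate. A certified set then has $D_m(A)-D_0(A)\ge\Delta(A)\ge0$. Hence $D_a(A)\ge\hat D_0(A)-\zeta+\Delta(A)/\hat\alpha\ge1-q$. The default output $\mathcal X$ detects every alien.

(b) Write $r=D_a(A^*)$ and $\beta=D_0(A^*)$, so that $r-\beta\ge2\epsilon$. With probability at least $1-2\delta$, the bound is $\epsilon$-tight and the empirical distributions are $\zeta$-accurate. Then $\Delta(A^*)\ge\alpha(r-\beta)-4\zeta\ge0$, and
$$\hat D_0(A^*)-\zeta+\frac{\Delta(A^*)}{\hat\alpha}\ge\beta+(1-\epsilon)(r-\beta)-\frac{6\zeta}\alpha\ge r-2\epsilon\ge1-q .$$
So $A^*$ is certified, and the output has false positive rate at most $\beta+2\zeta\le\beta+\epsilon$.

(c) Given $t$, simulate $S_0$ and $S_m$ as in the lower bound of Appendix B, and run the procedure to obtain $A$. Take $M=\lceil8/q\rceil$ further aliens, and reject if more than $2qM$ of them lie outside $A$. For a pair in $\mathcal M$, safety bounds the rejection probability by $\frac1{10}+e^{-8/3}<\frac15$. For a decoy with $1-\alpha/t\ge8q$, the event $D_0(A)\le\frac12$ implies $Q_t(\mathcal X\setminus A)\ge4q$. The acceptance probability is therefore at most $\frac1{10}+e^{-4}<\frac15$. $\square$

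## D. Proof for Theorem 3

(a) Condition 1 of Theorem 1 is immediate. For condition 2, take $k\ge n\epsilon t^2/32$ points from $Q_t$, where $t\ge\alpha/(1-\epsilon)$. The numbers generated by $D_0$ and by $D_a$ are binomial with means $k(1-\alpha/t)$ and $k\alpha/t$. Both means are at least $n\epsilon^2\alpha^2/32\ge16Lc$. So both counts are at least $8Lc$, except with probability $2e^{-2L}=2\gamma^2$.

In that case, these points and the $n$ nominals contain at least $3L$ independent copies of the sample that defines $c$. The whole sample is consistent only if every copy is, which has probability at most $2^{-3L}\le\gamma^2$. The test therefore accepts with probability at most $3\gamma^2\le\gamma$.

(b) Draw the three lists of $k$ points used to define capacity. Let $D_0'$ be the empirical distribution of the list labeled nominal. Let $D_a'$ mix the empirical distributions of the mislabeled nominals and the true aliens, with weights $1-\alpha$ and $\alpha$. Whenever the lists are consistent, $(D_0',D_a',1)$ is an instance of the model.

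Draw $S_0$ from $D_0'$ and $S_m$ from $D_a'$ by choosing random list entries. Some entry is chosen twice with probability at most $\big(\binom{2n}2+\binom n2\big)/k\le3n^2/k$. Replacing repeats by fresh draws produces exactly the data of the original instance. So, averaged over the lists, the two data laws differ by at most $3n^2/k$ in total variation. Honesty on $(D_0',D_a',1)$ gives
$$P(\hat\alpha<1)\le P(\text{the lists are inconsistent})+\delta+3n^2/k .\tag{5}$$
For $k<c$, the first term is less than $\frac12$.

(c) If the lists were inconsistent with positive probability for some $k$, independent repetition would make $c$ finite. So the first term in (5) is zero. Letting $k\to\infty$ proves the first claim.

In the same construction, a safe procedure has $D_a'(A)\ge1-q$ with probability at least $1-\delta$. All but at most $n$ of the entries defining $D_a'$ are unused. Given the chosen indices, these entries are independent of $A$. Hence $D_a'(A)-D_m(A)\to0$ in probability as $k\to\infty$. On the original instance, it follows that $P(D_m(A)\ge1-q-\eta)\ge1-\delta$ for every $\eta>0$. Let $\eta\to0$. $\square$

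## E. Proof for Theorem 4

Condition on the pool, the aliens, $R$, and the order in which the remaining items appear in $z_1,\dots,z_{2n}$. The $n$ clean positions are then a uniformly random subset of the $2n-m$ nominal positions.

Equivalently, mark each nominal position clean independently with probability $n/(2n-m)=1/(2-\alpha)$, and condition on obtaining $n$ marks. An integer mean of a binomial distribution is a mode, so this event has probability at least $1/(2n-m+1)\ge1/(3n)$. Under independent marking, the means of the $\sigma_i$ are given by (2). Hence (3) and (4) hold here too.

(a) The value $t=\alpha=m/n$ lies in $T$. By (2), the corresponding set $I$ contains only true aliens, so the consistency test accepts. Now (3) gives $P(g_\alpha\ge1)\le3n\sqrt\gamma\le\delta$.

(b) Let $t\in T$ with $t\ge\alpha/(1-\epsilon)$. The number of nominals in $I$ is binomial with mean $np(t-\alpha)\ge n\epsilon^2\alpha^2/16\ge32Lc_0$. The pool indices that enter $R$ and $I$ are chosen independently of the values of the points, so those points are independent draws from $D_0$. As in Appendix D(a), they alone are inconsistent except with probability $\gamma$. Adding aliens cannot restore consistency. Thus $E[1/G_0(I)]\le2\sqrt\gamma$, and (4) with a union bound proves tightness.

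For detection, let $D_a$ be the empirical alien distribution and let $\hat D_0'$ be the empirical distribution of the $n-m$ nominals in $S_m$. Then $\hat D_m-D_m=(1-\alpha)(\hat D_0'-D_0)$, read as zero if $m=n$. Since $(1-\alpha)/\sqrt{n-m}\le1/\sqrt n$ for $m<n$, the same $\zeta$ is valid, and the proofs of Corollary 1(a) and (b) apply unchanged.

(c) Label $S_0$ nominal and all of $S_m$ alien. This sample can be realized as a subsample of the one that defines capacity, with $k=2n<c$. It is therefore consistent with probability greater than $\frac12$. Every consistent outcome is a legal adversarial input with $m=n$, on which the bound must equal $1$ with probability at least $1-\delta$. $\square$
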